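# Model Predictive Control with Infeasible References: The Sharp Price of Finite Preview for Input-Constrained Plants with Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Model Predictive Control (MPC) scheme is given an infeasible reference, its natural target is the optimal feasible trajectory, which depends on the whole future. We determine how closely this trajectory can be followed with $N$ steps of preview. We consider linear time-invariant plants with $\nu\ge1$ integrators per input and otherwise stable modes, positive-definite quadratic stage costs, and bounded references. The inputs lie in boxes containing a fixed neighborhood of the origin, and the state is unconstrained. Nothing is assumed about the active sets. For large $N$, MPC with a cyclic horizon has peak error at most $CN^{-\nu}+3\gamma\delta$, where $\delta$ bounds the forecast error and $\gamma$ depends only on the plant and the weights. For constant symmetric input bounds and large enough reference amplitudes, no controller improves on the worst-case order $N^{-\nu}$. For fixed-horizon MPC with exact forecasts we prove the weaker order $N^{-\nu^2/(\nu+1)}$. The analysis rests on a horizon-independent peak-to-peak gain from the reference to the optimal trajectory. We show that undamped oscillations, unequal integrator chains and state constraints can each destroy this gain.

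## I. Introduction

Model Predictive Control (MPC) is attractive for tracking because it exploits preview and respects actuator limits. Its classical stability theory asks for a reference that the plant can follow exactly, which planners rarely supply.

Unreachable set points were treated in [2]. For time-varying problems, practical stability was derived from dissipativity and turnpike hypotheses in [3], [4]. Batkovic, Ali, Falcone and Zanon [1] take as their target the *optimal feasible reference* $y^{\rm r}$, the solution of the infinite-horizon tracking problem. For linear time-varying systems, they obtain asymptotic stability when the terminal conditions are built from $y^{\rm r}$ and its multipliers, and Input-to-State Stability (ISS) otherwise. Neither the ISS gain nor its dependence on the horizon is quantified. Since $y^{\rm r}$ is unavailable in practice, the underlying question remains: how close to $y^{\rm r}$ can a controller stay if it sees only $N$ steps of the reference, possibly with errors?

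Quantitative answers exist when the active constraints are uniformly regular. Sensitivities then decay exponentially [5], [6], and [7] turns summable decay into regret bounds under forecast errors. An infeasible reference, however, can keep every actuator saturated for arbitrarily long, and for plants with integrators this destroys uniform regularity. Cost bounds of order $1/N$ are known for ramp constraints [8]. We know of no sharp bound on the peak error in this regime, and of no horizon-independent peak-to-peak gain.

This paper provides both for time-invariant plants with $\nu$ integrators per input, otherwise stable modes, box input constraints and no state constraints. First, we prove that the optimal trajectory is Lipschitz in the reference in the maximum norm, with a constant $\gamma$ independent of the horizon, the initial state and the boxes (Theorem 1).

Second, let $\nu\ge1$, let the data be bounded, and let the origin be uniformly interior to the boxes. For large $N$, MPC with a cyclic horizon then stays within $CN^{-\nu}+3\gamma\delta$ of $y^{\rm r}$ under forecast errors of size $\delta$, without any knowledge of $y^{\rm r}$ (Theorem 2). For constant symmetric boxes and a large enough bound on the data, no controller has a better worst-case order in $N$ (Theorem 3). Each additional integrator therefore gains one power of $N$. For the usual fixed horizon we prove only a smaller exponent.

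The proofs use a connection with approximation theory. For a fixed active set, the perturbations of the optimal trajectory are discrete splines with knots at the unsaturated times. Shadrin [9] proved de Boor's conjecture that the orthogonal projector onto scalar splines is bounded in the maximum norm for all knots; see [10] for a shorter proof and [11] for a maximal inequality. We need a discrete version with coupled components, separate knots for each component and a nonlocal weight, and we prove it by an energy argument.

Section II states the problem, and Section III studies the optimal feasible reference. Section IV treats the closed loop. Section V gives examples that delimit the assumptions, and Section VI concludes.

## II. Preliminaries

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad u_k\in U_k\subset\mathbb R^m, \tag{1}$$
where each $U_k$ is a product of nonempty closed intervals. We write $y_k=(x_k,u_k)$. A *trajectory* satisfies the dynamics, and it is *admissible* if also $u_k\in U_k$. The reference $r_k=(r^x_k,r^u_k)$ is arbitrary. For fixed $W\succ0$ and $P\succeq0$, the tracking problem on $[a,b]$ is
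$$\min\ \tfrac12\sum_{k=a}^{b-1}|y_k-r_k|_W^2+\tfrac12|x_b-r^x_b|_P^2 \tag{2}$$
over admissible trajectories with given $x_a$. At the final time, $y_b$ means $x_b$.

The unique solution is characterized by $\lambda_b=P(x_b-r_b^x)$ and
$$W(y_k-r_k)+\begin{bmatrix}A^\top\lambda_{k+1}-\lambda_k\\ B^\top\lambda_{k+1}+\mu_k\end{bmatrix}=0,\qquad \mu_k\in\mathcal N_{U_k}(u_k), \tag{3}$$
for $a\le k<b$, where $\mathcal N$ denotes the normal cone. An admissible trajectory with multipliers satisfying (3) is an *extremal* for $r$. It is *$S$-bounded* if $|y_k|,|\lambda_k|,|\mu_k|\le S$. Multiplying (3) by any trajectory $\hat y$ and summing gives
$$\sum_{k=a}^{b-1}\big[(y_k-r_k)^\top W\hat y_k+\mu_k^\top\hat u_k\big]=\lambda_a^\top\hat x_a-\lambda_b^\top\hat x_b. \tag{4}$$

Let $(\Delta v)_k=v_{k+1}-v_k$, with adjoint $(\nabla v)_k=v_{k-1}-v_k$.

**Assumption 1 (Plant of type $\nu$).** For some $\nu\ge0$ and in suitable coordinates, $x_k=(x_k^c,s_k)$, where $x^c_k=(z_k,\Delta z_k,\dots,\Delta^{\nu-1}z_k)$, $z_k\in\mathbb R^m$, and
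$$\Delta^\nu z_k=u_k,\qquad s_{k+1}=A_ss_k+B_su_k,\qquad A_s\text{ Schur stable}. \tag{5}$$

For $\nu=0$ the plant is stable and $z=u$. For $\nu\ge1$, the assumption holds if $(A,B)$ is stabilizable, the eigenvalue $1$ has $m$ Jordan blocks of size $\nu$, and all other eigenvalues are stable. Indeed, if $(A_c,B_c)$ is the part belonging to the eigenvalue $1$, the columns of $(A_c-I)^iB_c$, $0\le i<\nu$, form the required basis. In particular, every stabilizable single-input plant whose eigenvalues are stable or equal to $1$ is covered. The weight $W$ may couple all channels.

**Assumption 2 (Input authority).** We have $\nu\ge1$ and $[-1,1]^m\subset U_k$ for all $k$.

Intervals of time consist of integers, and $\|v\|_{p,I}$ is the $\ell^p$ norm on $I$. The constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line. They never depend on horizons, boxes or active sets.

A *filter* is a convolution on $\mathbb Z$ with an exponentially decaying matrix kernel. If a self-adjoint filter satisfies $\Psi\succeq cI$, its symbol is analytic and invertible near the unit circle, so $\Psi^{-1}$ is a filter. A *cutoff at scale $L$* takes values in $[0,1]$ and satisfies $|\nabla^i\chi|\le CL^{-i}$ for $i\le\nu+1$. We use the Leibniz rule
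$$\nabla^\nu(w\sigma)_k=\sum_{i=0}^\nu\binom\nu i(\nabla^iw)_{k-\nu+i}\,(\nabla^{\nu-i}\sigma)_k . \tag{6}$$
For a self-adjoint filter and a scalar weight $w\ge0$, symmetrization and $(\sqrt{w_k}-\sqrt{w_l})^2\le|w_k-w_l|$ give
$$\big|\langle w\Psi z,z\rangle-\langle\Psi\sqrt w z,\sqrt w z\rangle\big|\le\tfrac12\sum_{k,l}|w_k-w_l|\,|\Psi_{k-l}|\,|z_k||z_l|. \tag{7}$$

## III. Optimal Feasible Reference

We first study a fixed active set on the whole time axis. We then return to Problem (2), and finally bound the influence of its endpoints.

### A. Fixed Active Sets

Let $\Psi\succeq cI$ be a self-adjoint filter on $\mathbb R^m$-valued sequences. For sets $K_1,\dots,K_m\subset\mathbb Z$ of unsaturated times, define
$$T_K=\{z\in\ell^2:\ (\Delta^\nu z)_{k,i}=0\text{ whenever }k\notin K_i\}.$$
Let $G_Kf$ be the element $z\in T_K$ with $\Psi z-f\perp T_K$. The operator $G_K$ is self-adjoint, and $\|G_Kf\|_2\le C\|f\|_2$.

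Put $D_j=[2^j,2^{j+1})$, $I_{p,q}=D_p\cup\dots\cup D_q$ and $\alpha_j(v)=2^{j/2}\|v\|_{2,D_j}$. We use a dyadic norm of Beurling–Herz type and a weak counterpart:
$$\|v\|_H=|v_0|+\sum_{j\ge0}2^{j/2}\|v\|_{2,D_j\cup(-D_j)},\qquad \|v\|_*=\sup_{R\ge0}\,(1+R)^{1/2}\|v\|_{2,\{|k|\ge R\}}.$$
Then $\|v\|_{1,D_j}\le\alpha_j(v)\le\|v\|_*$ and $\|v\|_1\le C\|v\|_H$. A shift by $l$ has norm at most $C(1+|l|)$ in both norms, so filters are bounded in both.

**Lemma 1.** *If a scalar sequence $\sigma$ has $\nu$ zeros in an interval $J$, then*
$$|\nabla^{\nu-i}\sigma|\le|J|^{i-1}\|\nabla^\nu\sigma\|_{1,J}\quad\text{on }J,\qquad 1\le i\le\nu.$$

*Proof.* A divided difference on integer nodes is a convex combination of divided differences of the same order on consecutive nodes between them. Hence, for $l<\nu$, the sequence $\nabla^l\sigma$ cannot have one strict sign on $J$. This gives $\max_J|\nabla^l\sigma|\le\|\nabla^{l+1}\sigma\|_{1,J}$, and we iterate. ∎

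Let $2^p\ge8(\nu+1)$. We call $(z,\sigma)$ a *local solution of size $\eta$* on $I_{p,q}$ if $\|z\|_*\le\eta$ and, for all $k\in I_{p,q}$ and all $i$,
$$\sigma_{k,i}(\Delta^\nu z)_{k,i}=0,\qquad |(\Psi z+\nabla^\nu\sigma)_k|\le\eta k^{-2}.$$
For such a pair we write $g=\nabla^\nu\sigma$, $f=\Psi z+g$ and $\alpha_j=\alpha_j(z)$. The next lemma weights the complementarity relation by time. For this weight, the leading error term telescopes.

**Lemma 2.** *Let $(z,\sigma)$ be a local solution of size $\eta$ on $I=I_{p,q}$, with $p<q$. Suppose that $|\nabla^{\nu-i}\sigma|\le\beta2^{j(i-1)}$ on $D_j$ for $j\in\{p,q\}$ and $1\le i\le\nu$. Then*
$$\sum_{p<j<q}\alpha_j^2\le CE,\qquad E:=\beta^2+\alpha_p^2+\alpha_q^2+2^{-p}\eta^2.$$

*Proof.* Let $w_k=k\chi_k$, where the cutoff $\chi$ vanishes outside $[\frac54 2^p,\frac74 2^q]$, equals one on $[\frac742^p,\frac542^q]$, and makes its transitions at scales $2^p$ and $2^q$. Put $F=\nabla^{\nu-1}\sigma$, or $F=0$ if $\nu=0$. By (6),
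$$\nabla^\nu(w\sigma)=wg-\nu F\mathbf 1_I+\xi,\qquad|\xi|\le C|g|\mathbf 1_I+C\beta\mathbf 1_{D_p\cup D_q}.$$
Since $\langle w\sigma,\Delta^\nu z\rangle=0$ and $g=f-\Psi z$,
$$\langle w\Psi z,z\rangle=\langle wf,z\rangle+\langle\xi,z\rangle-\nu\langle F\mathbf 1_I,z\rangle .$$
Any filter applied to $z$ or $|z|$ has $\ell^2$ norm at most $C\eta2^{-p/2}$ on $[2^p,\infty)$, and the same bound holds for $g$ on $I$. The weight $w$ is uniformly Lipschitz and supported in $I$. By (7), the left side is therefore at least $c\sum_{p<j<q}\alpha_j^2-CE$. The first two terms on the right are $O(E)$, using $\|z\|_{1,D_j}\le\alpha_j\le\eta$.

It remains to treat the last term for $\nu\ge1$. Let $Q=\sum_k\Psi_k\succ0$. The symbol of $\mathrm{Id}-Q^{-1}\Psi$ vanishes at $1$, so this operator equals $\Delta\Psi_1$ for a filter $\Psi_1$. Thus
$$\langle F\mathbf 1_I,z\rangle=\langle F\mathbf 1_I,Q^{-1}f\rangle-\langle F\mathbf 1_I,Q^{-1}g\rangle+\langle\nabla(F\mathbf 1_I),\Psi_1z\rangle .$$
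The first term is $O(E)$, because $|F|\le\beta+C\eta(j-p+1)$ on $D_j$ and $\|f\|_{1,D_j}\le\eta2^{-j}$. The second is $O(E)$ by summing
$$2F_k^\top Q^{-1}g_k=|F_{k-1}|^2_{Q^{-1}}-|F_k|^2_{Q^{-1}}-|g_k|^2_{Q^{-1}}.$$
The third is $O(E)$, because $\nabla(F\mathbf 1_I)$ is supported in $[2^p,\infty)$ and has $\ell^2$ norm at most $C(\beta+\eta2^{-p/2})$. ∎

We now pass from squares to first powers. The proof uses the hole-filling iteration of [12]. Splitting into minimal complete runs and inducting on the incomplete ones is familiar from products of projections [13].

**Lemma 3.** *Every local solution of size $\eta$ on $I=I_{p,q}$ satisfies*
$$\sum_{j=p}^q\alpha_j\le C\Big(\max_{p\le j\le q}\alpha_j+2^{-p/2}\eta\Big).$$

*Proof.* We use induction on $m$, the case $m=0$ being empty. Call a run of consecutive intervals $D_j$ *complete* if every component of $\sigma$ has at least $\nu$ zeros in it.

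*Step 1: $I$ is incomplete.* Say that component $m$ has fewer than $\nu$ zeros. Removing the intervals $D_j$ that contain them leaves at most $\nu$ runs, so we may assume that it has none. The last component $z''$ of $z$ then agrees on $I$ with a polynomial $\pi''$ of degree less than $\nu$.

Write the first $m-1$ rows of $\Psi$ as $[\Psi'\ \ \Psi'']$, and put $\pi'=-(\Psi')^{-1}\Psi''\pi''$. Then $\pi=(\pi',\pi'')$ is a polynomial of degree less than $\nu$. Equivalence of norms for polynomials on $D_q$ gives
$$|\pi_k|\le C2^{-q}\alpha_q\,(1+2^{-q}|k|)^\nu\qquad(k\in\mathbb Z).$$
Consequently $\sum_j\alpha_j(\pi\mathbf 1_I)\le C\alpha_q$ and $\|\pi\mathbf 1_I\|_*\le C\eta$.

Let $z'$, $\sigma'$ and $f'$ be the first $m-1$ components of $z-\pi\mathbf 1_I$, $\sigma$ and $f$. Complementarity persists on $I_{p+1,q-1}$, and
$$\Psi'z'+\nabla^\nu\sigma'=f'-\Psi''(z''-\pi'')+\Psi'(\pi'\mathbf 1_{\mathbb Z\setminus I}).$$
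The two sequences in parentheses vanish on $I$ and are $O(\eta(1+|k|)^\nu)$. Each $k\in I_{p+1,q-1}$ has distance at least $k/2$ from $\mathbb Z\setminus I$, so the last two terms are $O(\eta\theta^k)$ there. Hence $(z',\sigma')$ is a local solution of size $C\eta$ on $I_{p+1,q-1}$. The induction hypothesis and the bound on $\pi$ prove the claim.

*Step 2: general $I$.* Split $I$ from the left into minimal complete runs $J_1,\dots,J_L$ and a possibly empty incomplete remainder. Step 1 covers the remainder. Let $J_t$ start with $D_{p_t}$, and put
$$\kappa_t=\sum_{D_j\subset J_t}\alpha_j^2+2^{-p_t}\eta^2.$$
Without its last dyadic interval, $J_t$ is incomplete or empty. By Step 1,
$$\sum_{D_j\subset J_t}\alpha_j\le C\Big(\max_{D_j\subset J_t}\alpha_j+2^{-p_t/2}\eta\Big)\le C\sqrt{\kappa_t}. \tag{8}$$
Since $|z_l|\le\eta(1+|l|)^{-1/2}$, the values of $z$ outside $J_t$ contribute at most $C\eta2^{-p_t/2}$ to $\|\Psi z\|_{1,J_t}$. Therefore $\|g\|_{1,J_t}\le C\sqrt{\kappa_t}$.

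By Lemma 1, the hypothesis of Lemma 2 holds on the last dyadic interval of $J_t$ with $\beta=C\sqrt{\kappa_t}$. Applying Lemma 2 between the last intervals of $J_s$ and $J_t$ gives
$$\sum_{s<l<t}\kappa_l\le C(\kappa_s+\kappa_t).$$
The sums $E_s=\sum_{l=s}^{L+1-s}\kappa_l$ thus satisfy $E_{s+1}\le C(E_s-E_{s+1})$ and $E_1\le C(\kappa_1+\kappa_L)$. They decay geometrically, so $\sum_l\sqrt{\kappa_l}\le C(\sqrt{\kappa_1}+\sqrt{\kappa_L})$. The first inequality in (8) bounds $\sqrt{\kappa_1}$ and $\sqrt{\kappa_L}$ by the right side of the lemma. Summing (8) over $t$ completes the proof. ∎

**Proposition 1.** *For all $K$ and all unit vectors $v\in\mathbb R^m$, we have $\|G_K(\mathbf 1_{\{0\}}v)\|_H\le C$, where $C$ depends only on $\Psi$ and $\nu$.*

*Proof.* Add $\{|k|\ge L\}$ to every $K_i$. As $L\to\infty$, the resulting spaces decrease to $T_K$, so the operators converge strongly to $G_K$. By Fatou's lemma, we may assume that each $K_i$ has a finite complement. Then $z=G_Kf$ satisfies $\Psi z+\nabla^\nu\sigma=f$, where component $i$ of $\sigma$ vanishes on $K_i$.

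Put $\Omega_p=(-2^p,2^p)$ and let $p_0$ be a large constant. Let $p_*$ be the least $p\ge p_0$ for which $\Omega_p$ contains $\nu$ points of every $K_i$. Call $f$ an *atom* if, for some $p\ge p_*$, it is supported in $\Omega_p$ and $\|f\|_2\le2^{-p/2}$.

*Step 1: atoms satisfy $\|G_Kf\|_H\le C$.* The sequence $z=\Psi^{-1}(f-\nabla^\nu\sigma)$ decays exponentially, so $\eta=\|z\|_*$ is finite. The pair $(z,\sigma)$ is a local solution of size $\eta$ on every $I_{p,q}$. Moreover, $\|z\|_2+\|\nabla^\nu\sigma\|_2\le C2^{-p/2}$. Lemma 1 on $\Omega_{p+1}$ gives $\beta=C$ on $D_p$, while $\sigma$ vanishes near $D_q$ for large $q$. Letting $q\to\infty$ in Lemma 2 yields
$$\sum_{j>p}\alpha_j^2\le C(1+2^{-p}\eta^2).$$
The pair $(z_{-k},(-1)^\nu\sigma_{-k-\nu})$ solves the same kind of problem for the reflected filter, so this bound also holds on the negative axis. Together with the bound on $\|z\|_2$, we obtain $\eta^2\le C(1+2^{-p}\eta^2)$. For large $p_0$ this implies $\eta\le C$.

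Lemma 3 now bounds the scales $j\ge p$ of $\|z\|_H$ on both sides. The remaining terms contribute at most $C2^{p/2}\|z\|_2\le C$.

*Step 2: reduction to atoms.* We use induction on $m$. If $p_*=p_0$, the impulse is a bounded multiple of an atom. Otherwise some set, say $K_m$, has fewer than $\nu$ points in $\Omega_{p_*-1}$.

Solve the problem for the first $m-1$ components and append a zero component. This gives $\tilde z\in T_K$ with $\|\tilde z\|_H\le C$, where $\tilde z=0$ if $m=1$. Since $T_K$ is a product space,
$$G_K(\mathbf 1_{\{0\}}v)=\tilde z+G_K\varphi,$$
where $\varphi$ is the last component of $\mathbf 1_{\{0\}}v-\Psi\tilde z$, padded with zeros. We have $\|\varphi\|_H\le C$. The restrictions of $\varphi$ to $D_j\cup(-D_j)$, $j\ge p_*-2$, are therefore multiples of atoms, with coefficients of bounded sum.

The remainder $\varphi^0$ is supported in $\Omega_{p_*-2}$, and $\|\varphi^0\|_1\le C$. In component $m$, choose $\tau$ with $\nabla^\nu\tau=\varphi^0$ that vanishes at $\nu$ points of $\Omega_{p_*-1}$, including all points of $K_m$ in that interval. This can be arranged by adding a polynomial.

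Let $\chi$ be a cutoff at scale $2^{p_*}$, equal to one for $|k|\le\frac542^{p_*-2}$ and to zero for $|k|\ge\frac742^{p_*-2}$. Then $\chi\tau$ vanishes on $K_m$, so $G_K\nabla^\nu(\chi\tau)=0$. By (6) and Lemma 1, $\varphi^0-\nabla^\nu(\chi\tau)$ is $O(2^{-p_*})$ and is supported in $\Omega_{p_*}$. It is thus a bounded multiple of an atom, and Step 1 applies. ∎

We also need partially active constraints. Let $\Gamma_{k,i}\in[0,\infty]$, with finitely many entries in $(0,\infty)$. Let $G_\Gamma f$ minimize
$$\tfrac12\langle\Psi z,z\rangle+\tfrac12\sum_{k,i}\Gamma_{k,i}(\Delta^\nu z)_{k,i}^2-\langle f,z\rangle$$
over $\ell^2$, where an infinite weight denotes an equality constraint.

**Corollary 1.** *Uniformly in $\Gamma$,*
$$|(G_\Gamma f)_k|\le C\sup_{l\ge1}\,l^{-1/2}\|f\|_{2,(k-l,k+l)}. \tag{9}$$

*Proof.* For $G_K$, combine Proposition 1 with translation, symmetry and the Cauchy–Schwarz inequality on dyadic annuli. If one weight $t$ is varied, the Sherman–Morrison formula gives $G_t=(G_0+t\beta G_\infty)/(1+t\beta)$ for some $\beta\ge0$. Hence $G_\Gamma$ is a convex combination of operators $G_K$, as in weighted least squares [14]. ∎

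### B. Peak-to-Peak Gain

Let $\mathcal G$ be the filter that maps $z$ to the trajectory $y$ of (5), with $s_k=\sum_{l<k}A_s^{k-1-l}B_s\Delta^\nu z_l$. From now on, $\Psi=\mathcal G^*W\mathcal G$. Since $z$ is a component of $\mathcal Gz$, we have $\Psi\succeq cI$.

**Theorem 1.** *Under Assumption 1, there is $\gamma=\gamma(A,B,W,P)$ with the following property. For every horizon, initial state and sequence of boxes, the solutions $y,y'$ of (2) for any two references $r,r'$ satisfy*
$$\|y-y'\|_\infty\le\gamma\|r-r'\|_\infty .$$

*Proof.* Take $a=0$, and put $e=(e^x,e^u)=y-y'$ and $\sigma=\mu-\mu'$. Normal cones of intervals are monotone, so
$$\sigma_{k,i}\,e^u_{k,i}\ge0. \tag{10}$$
Set $\Gamma_{k,i}=\sigma_{k,i}/e^u_{k,i}$, or $\Gamma_{k,i}=\infty$ if $e^u_{k,i}=0$. Let $L_Pf$ minimize
$$\tfrac12\sum_{k<b}\Big(|\hat y_k|_W^2+\sum_i\Gamma_{k,i}\hat u_{k,i}^2\Big)+\tfrac12|\hat x_b|^2_P-\sum_{k\le b}f_k^\top\hat y_k$$
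over trajectories with $\hat x_0=0$. Subtracting the optimality conditions shows that $e=L_Pf$, where $f_k=W(r_k-r_k')$ for $k<b$ and $f_b=P(r_b^x-r_b'^x)$. The matrix $L_P$ is symmetric, so its $\ell^1$ and $\ell^\infty$ norms agree. It suffices to bound either.

Let $|x|^2_{P_\infty}$ be the minimum of $\sum_{k\ge0}|y_k|_W^2$ over unconstrained trajectories from $x$. Extend $\Gamma$ by $\infty$ for $k<0$ and by $0$ for $k\ge b$. The map $\mathcal G$ identifies the sequences $z\in\ell^2$ with $\Delta^\nu z=0$ on $k<0$ with the square-summable trajectories from $x_0=0$. Hence $L_{P_\infty}f$ is the restriction of $\mathcal GG_\Gamma\mathcal G^*f$, with $f$ extended by zero. By (9), $L_{P_\infty}$ is uniformly bounded.

For general $P$ and arbitrary $f$, the trajectory $\hat y=L_Pf$ satisfies
$$\hat y=L_{P_\infty}\big(f+\mathbf 1_{\{b\}}(P_\infty-P)\hat x_b\big).$$
Coercivity and $|\hat x_b|\le C|\hat y_{b-1}|$ give $|\hat x_b|\le C\|f\|_2\le C\|f\|_1$. Therefore $\|\hat y\|_1\le C\|f\|_1$. ∎

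An admissible trajectory $v$ solves (2) for the reference $v$. For every such $v$ with the same initial state as $y$, Theorem 1 thus gives
$$\|y-r\|_\infty\le(1+\gamma)\|v-r\|_\infty. \tag{11}$$
In other words, the least-squares trajectory has the smallest possible peak error up to a fixed factor.

### C. Algebraic Turnpike

**Lemma 4.** *Under Assumptions 1 and 2, for every $\rho$ there is $S(\rho)\ge\rho$ such that the solution of (2) is $S(\rho)$-bounded whenever $|x_a|,\|r\|_\infty\le\rho$.*

*Proof.* Any two integrator states of norm at most $R$ can be joined in exactly $\ell=\ell(R)$ steps with inputs in $[-1,1]^m$. Indeed, blending their polynomial free motions with a cutoff at scale $\ell$ gives $|\Delta^\nu z|\le CR/\ell$.

Steering $x^c$ to zero and then applying zero input yields a bounded admissible trajectory. By (11), $\|y\|_\infty\le R$ for some $R=R(\rho)$. The stable part $\lambda^s$ of the costate is then bounded by the backward recursion (3). With $\ell=\ell(R+1)$, this recursion also bounds $\lambda_k$ for $k>b-\ell$.

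For $k\le b-\ell$ and a unit vector $v$, steer $x_k^c+v$ to $x^c_{k+\ell}$, starting the stable part at $s_k$. Let $\hat y$ be this trajectory minus $y$. It is bounded in terms of $\rho$, and $\mu^\top\hat u\le0$. By (4),
$$v^\top\lambda_k^c\le\sum_{l=k}^{k+\ell-1}(y_l-r_l)^\top W\hat y_l+(\lambda^s_{k+\ell})^\top\hat s_{k+\ell}\le C(\rho).$$
Thus $\lambda$ is bounded, and (3) bounds $\mu$. ∎

**Lemma 5.** *Let Assumption 1 hold with $\nu\ge1$. Two $S$-bounded extremals for the same reference on $[a,b]$ satisfy*
$$|y_k-y_k'|\le CS\,d_k^{-\nu},\qquad d_k=1+\min\{k-a,\,b-k\}.$$
*If $x_a=x_a'$, the same bound holds with $d_k=1+b-k$.*

*Proof.* We call the second situation the one-sided case and treat both together. Put $e=y-y'$ and $\sigma=\mu-\mu'$. Let $z$ be the $z$-component of $e$, extended by zero outside $[a,b]$. Subtracting the identities (4) with $\hat y=e$ and using (10) gives $\|z\|_2\le CS$.

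With $e$ also extended by zero, $e-\mathcal Gz$ is $O(S\theta^{|k-a|}+S\theta^{|k-b|})$. The first term is absent in the one-sided case. Testing the difference of (4) with $\hat y=\mathcal G(\mathbf 1_{\{l\}}v)$ shows that
$$f:=\Psi z+g,\quad g:=\nabla^\nu\sigma,\quad\text{satisfies}\quad|f_l|\le CS\theta^{d_l}\quad(a+\nu\le l<b).$$
In the one-sided case, extend $\sigma$ recursively to $k<a$ so that $f_l=0$ for $l<a+\nu$. Since $\Delta^\nu z=0$ for $k<a$, the inequalities $\sigma_{k,i}(\Delta^\nu z)_{k,i}\ge0$ then hold for all $k\le b-\nu$. In the two-sided case they hold on $[a,b-\nu]$.

For $k\in[a,b]$ and $d=d_k$, let $J_t=J_t(k)$ be $[k-td,k+td]$, or $(-\infty,k+td]$ in the one-sided case. Define
$$X=\max_k\ d_k^{\nu-1/2}\|z\|_{2,J_{1/4}(k)}.$$
When $d$ is bounded, the corresponding term of $X$ is $O(S)$ and the claim is immediate. We therefore consider only large $d$.

The window $J_{3/4}(k)$ is covered by boundedly many windows $J_{1/4}(k')$ with $d_{k'}\ge d/4$. Consequently $z$, $g$, and any filter applied to $z$ or $|z|$ have $\ell^2(J_{1/2})$ norm at most $C(X+S)d^{1/2-\nu}$.

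*Step 1: a commutator bound.* The set $Z=J_{1/2}\setminus J_{1/32}$ consists of one or two intervals, on which $|\sigma|\le2S$. For small $\varepsilon$, put $h=\lceil\varepsilon d\rceil$ and split $Z$ into pieces of length between $\nu h$ and $2\nu h$. On each piece, subtract the polynomial that interpolates $\sigma$ at $\nu$ points spaced $h$ apart. Lemma 1 gives
$$\|\nabla^{\nu-i}\sigma\|_{2,Z}\le C\big(h^i\|g\|_{2,Z}+h^{i-\nu}Sd^{1/2}\big),\qquad1\le i\le\nu.$$
Let $\chi$ be any cutoff at scale $d$ that equals one on $J_{1/16}$ and vanishes outside $J_{3/8}$. Then $\xi=\nabla^\nu(\chi\sigma)-\chi g$ is supported in $Z$. For $d\ge1/\varepsilon$, (6) yields
$$\|\xi\|_2\le C\big(\varepsilon(X+S)+\varepsilon^{-\nu}S\big)d^{1/2-\nu}. \tag{12}$$

*Step 2: the mean-square bound.* Let $k$ attain $X$, and take $\chi=1$ on $J_{1/4}$. From $\langle\chi\sigma,\Delta^\nu z\rangle\ge0$ we get $\langle\chi\Psi z,z\rangle\le\langle\chi f+\xi,z\rangle$. By (7) and (12),
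$$X^2\le C(X+S)\big(\varepsilon(X+S)+\varepsilon^{-\nu}S\big).$$
Fixing a small $\varepsilon$ gives $X\le CS$.

*Step 3: the pointwise bound.* For any $k$ with large $d$, take $\chi=1$ on $J_{1/16}$ and $\chi=0$ outside $J_{1/8}$. Put $\tilde z=z\mathbf 1_{J_{1/4}}$. The componentwise products of $\chi\sigma$ and $\Delta^\nu\tilde z$ are nonnegative on all of $\mathbb Z$. Defining $\Gamma$ by their ratios, as after (10), gives $\tilde z=G_\Gamma\tilde f$ with
$$\tilde f=\Psi\tilde z+\nabla^\nu(\chi\sigma)=(1-\chi)\Psi\tilde z+\xi+\chi f+\chi\Psi(\tilde z-z).$$
The first two terms on the right vanish on $J_{1/32}$ and have $\ell^2$ norm at most $CSd^{1/2-\nu}$. The last two have $\ell^2$ norm at most $CS\theta^d$. By (9), $|z_k|\le CSd_k^{-\nu}$. Since $\mathcal G$ is a filter and $|d_k-d_l|\le|k-l|$, the same bound follows for $e_k$. ∎

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $|x_0|,\|r\|_\infty\le\rho$. As $b\to\infty$, the solutions of (2) on $[0,b]$ converge pointwise to a trajectory $y^{\rm r}$. It is an $S(\rho)$-bounded extremal, and it is the trajectory of every bounded extremal from $x_0$ on $[0,\infty)$. Replacing $x_0$ by $x_0'$, with $|x_0'|\le\rho$, changes $y^{\rm r}_k$ by at most*
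$$C(\rho)\min\{|x_0-x_0'|^{1/2},\,(1+k)^{-\nu}\}. \tag{13}$$

*Proof.* Convergence and uniqueness follow from Lemma 4 and the one-sided case of Lemma 5. The multipliers converge along a subsequence, and (3) passes to the limit. The two-sided case gives the second bound in (13). The first follows from (4) and (10), with $\hat y$ equal to the difference and $b\to\infty$. ∎

This limit is the optimal feasible reference of [1].

## IV. Practical MPC and ISS

### A. Closed-Loop Error

Fix a horizon $N$ and a period $M$. At time $t_i=iM$, the controller receives a forecast $r^i$ on $[t_i,t_i+N]$ with $|r^i_k-r_k|\le\delta$. At each $k\in[t_i,t_{i+1})$ it solves (2) on $[k,t_i+N]$ for $r^i$ and applies the first input.

For $M=1$ this is ordinary MPC without a terminal constraint. For $M>1$ the horizon is cyclic, as in [15]. The problems are always feasible, and the terminal cost is centered on the forecast itself.

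**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $\rho$ there are $C,N_0,\delta_0>0$ with the following property. If $x_0$, $r$ and all forecasts are bounded by $\rho$, and $N\ge N_0$, then the closed loop satisfies:*

*i) for $M=\lfloor N/4\rfloor$,*
$$\|y-y^{\rm r}\|_\infty\le CN^{-\nu}+3\gamma\delta;$$

*ii) for $M=1$ and $\delta\le\delta_0$,*
$$\|y-y^{\rm r}\|_\infty\le C\,(N^{-\nu}+\delta)^{\nu/(\nu+1)}.$$

*Proof.* We may assume $\delta\le2\rho$. Let $y^i$ be the plan computed at $t_i$. By the principle of optimality, the closed loop follows $y^i$ until it reaches $x_{t_{i+1}}$. Put $R=S(\rho)+1+6\gamma\rho$, and suppose inductively that $|x_{t_j}|\le R$ for $j\le i$. All solutions used below are then $S(R)$-bounded.

Fix $n\ge1$ with $(n+1)M\le N/2$. Let $k\in[t_i,t_{i+1}]$ and $i_0=\max\{i-n,0\}$. For $i_0\le j\le i$ we have $t_j+N-k\ge N/2$.

First we compare consecutive plans. For $i_0\le j<i$, let $\tilde y$ solve the problem at $t_{j+1}$ for the reference that equals $r^j$ up to $t_j+N$ and $r$ afterwards. Theorem 1 gives $|\tilde y_k-y_k^{j+1}|\le2\gamma\delta$. On $[t_{j+1},t_j+N]$, both $\tilde y$ and $y^j$ are extremals for $r^j$ from the same state. By Lemma 5,
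$$|y^{j+1}_k-y_k^j|\le CN^{-\nu}+2\gamma\delta.$$

Next, let $\bar y$ solve the problem at $t_{i_0}$ for the true reference. Then $|y_k^{i_0}-\bar y_k|\le\gamma\delta$. Moreover, $|\bar y_k-y_k^{\rm r}|\le C(nM)^{-\nu}$ by Lemma 5, using the two-sided case if $i\ge n$ and the one-sided case otherwise. Adding these bounds,
$$|y_k^i-y_k^{\rm r}|\le C(nM)^{-\nu}+CnN^{-\nu}+(2n+1)\gamma\delta. \tag{14}$$

For i), take $n=1$. For ii), take $n=\lfloor(N^{-\nu}+\delta)^{-1/(\nu+1)}\rfloor$. For large $N_0$ and small $\delta_0$, these choices are allowed, give the stated bounds, and make (14) at most $1+6\gamma\rho$. Hence $|x_{t_{i+1}}|\le R$, which closes the induction. ∎

**Remark 1.** If the plant and $y^{\rm r}$ start from different states of norm at most $\rho$, the transient (13) is added to the bound at time $k$. This is a semiglobal practical ISS estimate with the forecast error as input. In case i), its gain is linear and independent of both $N$ and $\rho$.

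### B. A Matching Lower Bound

A *controller with preview $N$* is any rule that selects $u_k$ as a function of $x_0$ and $r_0,\dots,r_{k+N}$.

**Theorem 3.** *Let Assumption 1 hold with $\nu\ge1$, and let $U_k=[-1,1]^m$. There are $x_0$, $\rho$ and $c>0$ such that, for every $N\ge1$ and every controller with preview $N$, some reference with $\|r\|_\infty\le\rho$ gives*
$$\|x-x^{\rm r}\|_\infty\ge cN^{-\nu}.$$
*If $W$ has no state–input cross term, this reference satisfies the input constraints.*

*Proof.* Take any bounded admissible trajectory, any bounded $\lambda$, and any bounded $\mu$ with $\mu_k\in\mathcal N_{U_k}(u_k)$. Then (3) defines a bounded reference. By Corollary 2, the chosen trajectory is its optimal feasible reference. We use this construction twice.

Let $\mathbf 1$ be the vector of ones. Put $\bar u_k=(-1)^k\mathbf 1$ and $\bar x_k=(-1)^kx_0$, where $x_0=-(I+A)^{-1}B\mathbf 1$. Choose
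$$\bar\mu_0=0,\qquad\bar\mu_k=\bar u_k\ \ (k\ge1),\qquad\bar\lambda_0=0,\qquad\bar\lambda_{k+1}=-B(B^\top B)^{-1}\bar\mu_k.$$
These data define the first reference $\bar r$.

Let $n=N+\nu$, and let $e$ be the response from zero to the single input $e_0^u=-\varepsilon\mathbf 1$. Then $|e_k|\le C\varepsilon(1+k)^{\nu-1}$. The $z$-component of $e_n$ is $-\varepsilon\binom{n-1}{\nu-1}\mathbf 1$, so $|e^x_n|\ge c\varepsilon n^{\nu-1}$. We construct $(\lambda,\sigma)$ with $\sigma_0=0$ and
$$We_k+\begin{bmatrix}A^\top\lambda_{k+1}-\lambda_k\\B^\top\lambda_{k+1}+\sigma_k\end{bmatrix}=0,\qquad0\le k\le2n.$$
Solve for $\lambda^s$ backward from $\lambda^s_{2n+1}=0$, which gives $\lambda_1^s=O(\varepsilon)$. Since $B_c^\top$ is onto, some $\lambda_1^c=O(\varepsilon)$ makes $\sigma_0=0$. Propagate $\lambda^c$ from this value. Because $\|A_c^{-k}\|\le C(1+k)^{\nu-1}$, all $\lambda_k$ and $\sigma_k$ are $O(\varepsilon n^{2\nu-1})$.

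Take $\varepsilon=c_1n^{1-2\nu}$, with a constant $c_1\le1$ so small that $|\lambda_k|,|\sigma_k|\le1$. Then $(\bar y+e,\bar\lambda+\lambda,\bar\mu+\sigma)$ is an extremal for $\bar r$ on $[0,2n+1]$. Indeed, its input multiplier is zero at time $0$ and has the required signs afterwards.

Continue this trajectory by steering $x^c$ to zero, as in Lemma 4, and set all later multipliers to zero. This defines a second reference, which agrees with $\bar r$ on $[0,2n]$. Both references are bounded independently of $N$. If $W$ is block diagonal, (3) shows that their input components lie in $[-1,1]^m$.

The controller produces the same state $x_n$ for both references, since $n-1+N\le2n$. The two optimal states at time $n$ differ by $|e_n^x|\ge cn^{-\nu}$. One of the two errors is at least half of this. ∎

For $U_k=[-1,1]^m$ and every sufficiently large bound $\rho$ on the data, Theorems 2 and 3 show that the best worst-case peak error with exact preview is $\Theta(N^{-\nu})$.

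## V. Examples

We now show that the structure required in Theorem 1 cannot simply be dropped. Let $U_k=[-1,1]^m$ and $x_0=0$. Denote by $\gamma_N$ the Lipschitz constant, in the maximum norm, of the solution map $r\mapsto y$ of (2) on $[0,N]$.

**Lemma 6.** *Let $T$ be the space of trajectories from zero whose inputs vanish outside a fixed finite set of pairs $(k,i)$. Suppose that no nonzero element of $T$ is square summable. Then every bounded nonzero $e\in T$ satisfies*
$$\liminf_{N\to\infty}\gamma_N\ge\frac{\|e\|_\infty}{\limsup_k|e_k|}.$$

*Proof.* Set the inputs in the finite set to $0$ and all others to $1$. Take $\mu=u$, $\lambda=0$ and $r_N^x=x_N$, and define the rest of $r$ by (3). Strict complementarity holds. Near $r$, the solution map is therefore affine, and its linear part is the projection $\Pi_N$ onto $T$ that is orthogonal for the cost.

The forms $\sum_{k<N}|\hat y_k|_W^2$ increase to infinity on the unit sphere of $T$, and do so uniformly by compactness. For fixed $h$, the cost of $\Pi_N(e\mathbf 1_{[0,h)})$ is bounded, so this projection tends to zero. Hence $\Pi_N(e\mathbf 1_{[h,\infty)})\to e$ pointwise. Letting $h\to\infty$ proves the claim. ∎

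**Theorem 4.** *Let $(A,B)$ be stabilizable, and let $A$ have spectral radius at most one. If $A$ has an eigenvalue $\omega$ of modulus one that is not a root of unity, then $\gamma_N\to\infty$ for all $W\succ0$ and $P\succeq0$.*

*Proof.* Choose a column of $B$ that excites $\omega$. Within its cyclic subspace, let $(A_c,b_c)$ be the part belonging to the unit circle. By Dirichlet's theorem, $|\omega^q-1|\le C/q$ for infinitely many $q$. Fix such a $q$, and let $\phi$ be the minimal polynomial of $A_c^q$, of degree $d$.

Let the chosen input be free at the times $0,q,\dots,(d-1)q$. After the last of these, the undamped state is $p(A_c^q)b_c$, where $p(t)=\sum_iu_{iq}t^{d-1-i}$. Since $b_c$ is cyclic, this vanishes only for $p=0$. Thus Lemma 6 applies. As $\omega^q\ne\bar\omega^q$, we may take the real monic polynomial
$$p(t)=\frac{(t-1)\,\phi(t)}{(t-\omega^q)(t-\bar\omega^q)}.$$

Let $\kappa$ be the multiplicity of $\omega^q$ in $\phi$, and write $p(t)=(t-\omega^q)^{\kappa-1}p_1(t)$. Then
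$$|p_1(\omega^q)|\le C|\omega^q-1|\,|\omega^q-\bar\omega^q|^{\kappa-1}\le Cq^{-\kappa}.$$
Write a Jordan block of $A_c$ as $\zeta(I+Z)$, with $Z$ nilpotent. On this block, $p(A_c^q)$ vanishes unless $\zeta^q\in\{\omega^q,\bar\omega^q\}$. If $\zeta^q=\omega^q$, then $Z^\kappa=0$ and $p(A_c^q)=p_1(\omega^q)(q\omega^qZ)^{\kappa-1}$. The conjugate case is the same.

Hence $p(A_c^q)b_c$ is a sum of eigenvectors of size $O(1/q)$. The trajectory has first input $1$ and satisfies $\limsup_k|e_k|\le C/q$. Therefore $\liminf_N\gamma_N\ge cq$ for arbitrarily large $q$. ∎

**Corollary 3.** *Consider a stabilizable single-input plant with spectral radius at most one. Suppose that no root of unity other than $1$ is an eigenvalue. Then $\sup_N\gamma_N<\infty$ if and only if no eigenvalue other than $1$ lies on the unit circle.*

*Proof.* Combine Theorems 1 and 4. ∎

**Example 1 (Unequal chains).** Let $\Delta^2z^{(1)}=u^{(1)}+u^{(2)}$ and $\Delta z^{(2)}=u^{(1)}$. Free the three inputs $u_0^{(1)},u^{(2)}_q,u^{(2)}_{2q}$. They are determined by the final state, so Lemma 6 applies. For the values $1,-2,1$, the output $z^{(1)}$ rises to $q$ and returns to zero, while $z^{(2)}$ settles at $1$. Since $q$ is arbitrary, $\gamma_N\to\infty$.

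**Example 2 (One state constraint).** Let $\Delta^2z=u$, and free the inputs at times $0,q,2q+1$. Add an upper bound on $z_{2q+1}$, and choose the reference so that it is active with a positive multiplier. The proof of Lemma 6 applies with $T$ restricted by $z_{2q+1}=0$. This restriction excludes the hat functions, which are the only square-summable elements. For the inputs $1,-2,1$, the output rises to $q$, passes through zero at time $2q+1$, and settles at $-1$. Hence no gain is uniform over such state constraints.

## VI. Conclusions

For plants of type $\nu\ge1$ with constant symmetric input bounds and no state constraints, the optimal feasible reference of a bounded infeasible reference can be followed with peak error of order $N^{-\nu}$. For large enough amplitudes, no controller with preview $N$ has a better worst-case order. MPC with a cyclic horizon attains it without ideal terminal conditions and without assumptions on the active sets. Forecast errors enter with a linear gain that does not depend on the horizon.

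We have not determined whether fixed-horizon MPC also attains the order $N^{-\nu}$. The sharp rates for time-varying dynamics, undamped oscillations and state constraints also remain open.
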